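\documentclass[10pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}[definition]{Remark}
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{corollary}[definition]{Corollary}
\newcommand{\y}{\bm y}
\newcommand{\w}{\bm w}
\newcommand{\HH}{\mathbb H}
\newcommand{\VV}{\mathbb V}
\newcommand{\M}{\mathcal M}
\newcommand{\ctl}{\mathfrak H}
\newcommand{\fb}{\mathfrak K}
\newcommand{\Pj}{\mathbf P}

\title{\Large\bfseries Sums of Two Squares and the Control of the Velocity\\ in the Constrained 2D Boussinesq Equations}
\author{Claude}
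\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the Boussinesq equations on $\mathbb T^2=\mathbb R^2/\mathbb Z^2$, with viscosity $\nu$, buoyancy coefficient $\beta$ and a control $\ctl$ in the velocity equation. The velocity $\y$ and the temperature are each constrained to the unit sphere of $L^2$. The known bound on the enstrophy $\Lambda=\|\nabla\y\|^2$ grows linearly in time, even without control. We show that the growth of $\Lambda$ is governed by the gaps $g_n$ between consecutive Stokes eigenvalues $\sigma_n$, which are $4\pi^2$ times the sums of two squares.

First, if $\|\ctl(t)\|\le M$, then
\[
\Lambda(t)\le\Lambda(0)+\exp\big(C(1+(\beta+M)/\nu)\big)\qquad\text{for all }t\ge0,
\]
with an absolute constant $C$. Second, for fixed data and $N\to\infty$, the least amplitude of a control that raises the enstrophy to $\sigma_{N+1}$ is $\frac\nu2\max_{n\le N}g_n+O(1)$. For $2\le p<\infty$, the least value of $\int\|\ctl\|^p\,dt$ is asymptotic to an explicit multiple of $\sum_{n\le N}g_n^{p-1}$. Third, among feedback laws that are Lipschitz on bounded sets, no bounded law stabilizes the velocity globally, whereas a law of size $O(\Lambda^{1/4})$ stabilizes it globally at any prescribed trigonometric polynomial on the sphere. On every slowly growing scale $\gamma(\Lambda)$, the optimal coefficient for such a law is exactly $\frac\nu2\limsup g_n/\gamma(\sigma_n)$.
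\end{abstract}
\tableofcontents

\section{Introduction}
\subsection{Constrained flows and earlier work}
Heat flows that preserve prescribed integrals were studied by Rybka \cite{Ry} and by Caffarelli and Lin \cite{CL}, and a constrained vorticity equation by Caglioti, Pulvirenti and Rousset \cite{CPR}. Brze\'zniak, Dhariwal and Mariani \cite{BDM} projected the periodic 2D Navier--Stokes equations onto the unit sphere of $L^2$. They obtained global solutions from the fact that the enstrophy does not increase. Mohan \cite{Mo} added a distributed control and derived optimality conditions.

Manna, Mohan and Satpathi \cite{MMS} extended this theory to the Boussinesq system, with the velocity $\y$ and the temperature $\theta$ both of unit norm. Their global existence theorem rests on the estimate
\begin{equation}\label{old}
\|\nabla\y(t)\|^2\le\|\nabla\y_0\|^2+\frac1\nu\int_0^t\|\ctl(s)\|^2\,ds+\frac{\beta^2}{\nu}\,t .
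\end{equation}
The last term is peculiar to their model. In the usual periodic Boussinesq system a mean-zero temperature decays, and the buoyancy force decays with it. Here the temperature keeps unit norm forever. This suggests the following question.
\begin{quote}
\emph{Can the buoyancy feed the enstrophy indefinitely? If it cannot, how much force is needed to do so?}
\end{quote}

\subsection{Spectral gaps and sums of two squares}
Let $\sigma_1<\sigma_2<\cdots$ be the distinct eigenvalues of the Stokes operator on $\mathbb T^2$, and put
\[
g_n:=\sigma_{n+1}-\sigma_n .
\]
The numbers $\sigma_n/4\pi^2$ are the positive integers that are sums of two squares. We use four classical results, due respectively to Landau \cite{La}, Bambah and Chowla \cite{BC}, Richards \cite{Ri} and Hooley \cite{Ho}:
\begin{gather}
N\sim c\,\sigma_N(\log\sigma_N)^{-1/2}\quad\text{for some }c>0,\label{landau}\\
g_n=O(\sigma_n^{1/4}),\label{bc}\\
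\limsup_{n\to\infty}g_n/\log\sigma_n\ge\pi^2,\label{richards}\\
\sum_{n\le N}g_n^q=O\big(\sigma_N(\log\sigma_N)^{(q-1)/2}\big)\quad\text{for }1\le q<5/3.\label{hooley}
\end{gather}
The constant in \eqref{richards} was improved in \cite{DEKKM}. It is conjectured that $g_n=O(\sigma_n^\varepsilon)$ for every $\varepsilon>0$.

Spectral gaps have long been used in dissipative dynamics. The closest precedent for our upper bound is due to Constantin, Foias, Kukavica and Majda \cite{CFKM}. For the unconstrained periodic Navier--Stokes equations, they used the fact that the Dirichlet quotient cannot rise through the middle of a gap while the solution is large compared with the force. We borrow this barrier argument. Our solutions have unit norm, so the width of the gap must take the place of their size. Richards' theorem plays a similar part in the theory of inertial manifolds \cite{MS}.

Our controls move the velocity from one Fourier mode to the next. Rowan \cite{Ro} used such transfers for a passive scalar, and noted that the amplitude required depends on the difference of the eigenvalues. For a quadratic cost, our lower bound follows the usual computation of the quasipotential of a gradient system \cite{FW}.

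\subsection{Objectives, difficulties and contributions}
Throughout, the viscosity $\nu$, the diffusivity $\kappa$ and the buoyancy coefficient $\beta$ are arbitrary positive numbers, and $\Lambda=\|\nabla\y\|^2$. Our results are as follows.
\begin{enumerate}
\item \emph{The buoyancy cannot feed the enstrophy indefinitely.} If the control is bounded, or uniformly locally square integrable in time, then $\Lambda(t)\le\Lambda(s)+K$ for all $s\le t$. The constant $K$ depends neither on the data nor on $\kappa$ (Theorem~\ref{uniform}).
\item \emph{The gaps determine the force that is needed.} For fixed data, we find the asymptotic value of the least $L^p$ cost of reaching the enstrophy $\sigma_{N+1}$, for every $2\le p\le\infty$ (Theorem~\ref{cost}). For $2\le p<8/3$, the least value of $\int\|\ctl\|^p\,dt$ has order $\sigma_N(\log\sigma_N)^{(p-2)/2}$. The enstrophy reachable with amplitude $M$ grows faster than every power of $M$ if and only if the conjecture above is true (Corollary~\ref{arith}).
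\item \emph{The same gaps determine the size of a stabilizing feedback.} Consider feedback laws that are Lipschitz on bounded sets. If such a law stabilizes the velocity globally, then its size reaches $\nu g_n/2-\beta$ at the middle of the $n$th gap. Conversely, for a trigonometric polynomial target, we construct a globally stabilizing law with any coefficient larger than $\nu/2$, measured against a slowly growing majorant of the gaps (Theorem~\ref{main}).
\end{enumerate}

The main difficulty lies in the third result. A finite-dimensional sphere is not contractible, so no continuous feedback stabilizes a point of it globally; see, e.g., \cite{BB}. The result is therefore false for every Galerkin approximation. The Hilbert sphere is contractible, by Kakutani's argument with the shift operator \cite{Ka}. However, a contraction has to push some states upward through every spectral gap, against the viscosity.

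Our feedback is a nonlinear version of the shift. It pushes each of a chain of Fourier coefficients in the positive direction only, and it makes positivity travel down the chain to the target. The advection term does not respect these signs, and it is too large to be cancelled by a feedback of the optimal size. We show that it is negligible on the relevant time scale unless the enstrophy has already dropped.

These results concern the velocity. We bound $\|\nabla\theta(t)\|$ uniformly in time only for $\kappa>\sqrt2/\pi$ and an open set of initial temperatures (Proposition~\ref{temp}). Without control, we do not know the best constant $K$; see Remark~\ref{examples}.

\subsection{Outline of the paper}
Section~\ref{s2} contains the functional setting and the basic inequalities. The uniform bounds are proved in Section~\ref{s3}, and the control costs are computed in Section~\ref{s4}. Section~\ref{s5} treats feedback stabilization.

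\section{Formulation of the system}\label{s2}
\subsection{Functional setting and linear operators}
We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\mathbb T^2)$. Let $\HH$ be the space of mean-zero, divergence-free $L^2$ vector fields, and let $H$ be the space of mean-zero $L^2$ functions. Put $\VV=\HH\cap H^1$ and $V=H\cap H^1$. The Leray projection is denoted by $\Pj$, and $A$ and $\mathcal A$ stand for $-\Delta$ on $\HH$ and on $H$. The unit spheres of $\HH$ and $H$ are $\M_1$ and $\M_2$. We set
\[
\M^1:=(\M_1\cap\VV)\times(\M_2\cap V),\qquad \pi_{\y}\bm f:=\bm f-(\bm f,\y)\y .
\]

For each $n$, fix $k=k(n)\in\mathbb Z^2$ with $4\pi^2|k|^2=\sigma_n$ and $k_1\ge k_2\ge0$. With $k^\perp=(-k_2,k_1)$, define
\[
\vartheta_n:=\sqrt2\cos(2\pi k\cdot x),\qquad \w_n:=\frac{k^\perp}{|k|}\,\vartheta_n .
\]
These are unit eigenfunctions of $\mathcal A$ and $A$ with eigenvalue $\sigma_n$. They satisfy $(\w_n\cdot\nabla)\w_n=0$ and
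\begin{equation}\label{angle}
\Pj(\vartheta_ne_2)=\frac{k_1}{|k|}\,\w_n,\qquad \frac{k_1}{|k|}\ge\frac1{\sqrt2},
\end{equation}
where $e_2=(0,1)$. For $\y\in\M_1\cap D(A)$ we write
\[
\Lambda:=\|\nabla\y\|^2,\qquad W:=\|(A-\Lambda)\y\|,
\]
so that $\|A\y\|^2=W^2+\Lambda^2$. Define a continuous function $\omega$ on $[\sigma_1,\infty)$ by
\[
\omega(\mu):=\sqrt{(\mu-\sigma_n)(\sigma_{n+1}-\mu)}\qquad\text{for }\sigma_n\le\mu\le\sigma_{n+1}.
\]
It is at least the distance from $\mu$ to the spectrum, and it equals $g_n/2$ at the midpoint $m_n:=(\sigma_n+\sigma_{n+1})/2$. Expanding $((A-\sigma_n)\y,(A-\sigma_{n+1})\y)\ge0$ gives Temple's inequality
\begin{equation}\label{temple}
W\ge\omega(\Lambda).
\end{equation}
Equality holds along the arcs
\begin{equation}\label{arc}
\y_\varphi:=\cos\varphi\,\w_n+\sin\varphi\,\w_{n+1},\qquad 0\le\varphi\le\pi/2 .
\end{equation}
Indeed, if $\bm\tau_\varphi:=\partial_\varphi\y_\varphi$, then
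\begin{equation}\label{arc2}
\Lambda=\sigma_n+g_n\sin^2\varphi,\qquad (A-\Lambda)\y_\varphi=\omega(\Lambda)\bm\tau_\varphi,\qquad \omega(\Lambda)=\frac{g_n}2\sin2\varphi .
\end{equation}

\subsection{The bilinear operator}
Let $b(\bm u,\bm v,\bm z)=((\bm u\cdot\nabla)\bm v,\bm z)$ and $B(\y)=\Pj((\y\cdot\nabla)\y)$. The form $b$ is antisymmetric in its last two arguments. The next lemma shows that the advection is weak near an eigenspace.

\begin{lemma}\label{adv}
Let $\y=\nabla^\perp\psi\in\M_1\cap D(A)$, where $\psi$ has mean zero. Then $B(\y)$ is orthogonal to $\y$ and to $A\y$, and
\begin{align}
\|B(\y)\|&\le\|\psi\|_{L^\infty}W,\label{B1}\\
|(B(\y),\w_n)|&\le\sqrt2\,\min\Big\{\sqrt{\sigma_n},\ \frac W{\sqrt\Lambda}+\frac{W^2}\Lambda\Big\}.\label{B2}
\end{align}
\end{lemma}
\begin{proof}
Put $\zeta=-\Delta\psi-\Lambda\psi$, so that $(A-\Lambda)\y=\nabla^\perp\zeta$ and $\|\nabla\zeta\|=W$. Since $(\y\cdot\nabla)\y=-\Delta\psi\nabla\psi+\frac12\nabla|\y|^2$, we have
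\[
B(\y)=\Pj\big((\zeta+\Lambda\psi)\nabla\psi\big)=-\Pj(\psi\nabla\zeta).
\]
This gives \eqref{B1} and $(B(\y),\nabla^\perp\zeta)=0$. Also $(B(\y),\y)=0$ by antisymmetry. The same formula gives $|(B(\y),\w_n)|\le\sqrt2\|\psi\|W$, and $\Lambda\|\psi\|\le\|\Delta\psi\|+\|\zeta\|\le\sqrt\Lambda+W$. Finally, $|(B(\y),\w_n)|=|b(\y,\w_n,\y)|\le\|\nabla\w_n\|_{L^\infty}=\sqrt{2\sigma_n}$.
\end{proof}

\subsection{Abstract formulation and the enstrophy inequality}
The constrained Boussinesq system is
\begin{equation}\label{sys}
\left\{\begin{aligned}
\frac{d\y}{dt}&=-\nu(A-\Lambda)\y-B(\y)+\pi_{\y}\bm F,\qquad \bm F:=\beta\Pj(\theta e_2)+\ctl,\\
\frac{d\theta}{dt}&=-\kappa(\mathcal A-Q)\theta-\y\cdot\nabla\theta,\qquad Q:=\|\nabla\theta\|^2 .
\end{aligned}\right.
\end{equation}
Let $(\y_0,\theta_0)\in\M^1$ and $\ctl\in L^2(0,T;\HH)$. By \cite[Theorem 2.4]{MMS}, there is a unique strong solution with these data. It remains in $\M^1$, and both components belong to $C([0,T];H^1)\cap L^2(0,T;H^2)\cap H^1(0,T;L^2)$. All solutions below are of this kind.

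Testing the first equation with $(A-\Lambda)\y$ and using Lemma~\ref{adv}, we find, for a.e.\ $t$,
\begin{equation}\label{ens}
\frac{d\Lambda}{dt}\le2W\big(\|\bm F\|-\nu W\big)\le-\nu W^2+\frac{\|\bm F\|^2}\nu,\qquad \|\bm F\|\le\beta+\|\ctl\| .
\end{equation}
Testing the second equation with $(\mathcal A-Q)\theta$ gives the familiar bound for the Dirichlet quotient (cf.\ \cite{MD}):
\begin{equation}\label{Q}
\frac{dQ}{dt}\le\frac{\|\y\|_{L^\infty}^2}{2\kappa}\,Q .
\end{equation}

\section{Uniform-in-time estimates}\label{s3}
We first determine, up to a factor $\sqrt2$ in the buoyancy, which enstrophy levels in a gap can be crossed from below.

\begin{proposition}\label{barrier}
Let $M\ge0$ and $\mu>\sigma_1$.
\begin{enumerate}
\item[(i)] Suppose that $\nu\omega(\mu)>M+\beta$ and $\|\ctl(t)\|\le M$ a.e. Then $\Lambda(s)\le\mu$ implies $\Lambda(t)\le\mu$ for all $t\ge s$.
\item[(ii)] Suppose that $0<\nu\omega(\mu)<M+\beta/\sqrt2$. Then there are smooth data with $\Lambda(0)=\mu$ and a constant control of norm $M$ such that $\Lambda(t)>\mu$ for all small $t>0$.
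\end{enumerate}
\end{proposition}
\begin{proof}
(i) By \eqref{temple} and \eqref{ens}, $d\Lambda/dt\le0$ at almost every time at which $\Lambda$ lies in a fixed neighborhood of $\mu$. Since $\Lambda$ is absolutely continuous, the claim follows.

(ii) Choose $n$ and $\varphi$ so that $\y_0:=\y_\varphi$ has enstrophy $\mu$. Take $\theta_0=-\sin\varphi\,\vartheta_n+\cos\varphi\,\vartheta_{n+1}$ and $\ctl=M\bm\tau_\varphi$. Put $\bm z=\y(t)-\y_0$. By \eqref{arc2},
\[
\Lambda(t)-\mu=2\omega(\mu)(\bm z,\bm\tau_\varphi)+\|\nabla\bm z\|^2-\mu\|\bm z\|^2 .
\]
Every Fourier coefficient of $\y$ is $C^1$ in time, and the equation gives $\|\bm z\|^2=-2(\bm z,\y_0)=o(t)$. By \eqref{angle} and Lemma~\ref{adv}, the derivative of $(\bm z,\bm\tau_\varphi)$ at $t=0$ is at least $M+\beta/\sqrt2-\nu\omega(\mu)$, which is positive.
\end{proof}

We need a wide gap within a bounded distance of any given level. This is contained in the construction of Richards \cite{Ri}, which we recall.

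\begin{lemma}\label{gaps}
There is an absolute constant $C$ with the following property. For all $\mu_0\ge\sigma_1$ and $g>0$, the interval $(\mu_0,\mu_0+e^{C(1+g)})$ contains an open interval of length $g$ that is free of eigenvalues.
\end{lemma}
\begin{proof}
Let $h=\lceil g\rceil$. For each prime $p\le4h$ with $p\equiv3\pmod4$, let $p^{\alpha_p}$ be the largest power of $p$ not exceeding $4h$. Let $P$ be the product of the numbers $p^{\alpha_p+1}$. By Chebyshev's estimate, $P\le\operatorname{lcm}(1,\dots,4h)^2\le e^{Ch}$. Choose an integer $x$ with $4x\equiv-1\pmod P$ and $\mu_0\le4\pi^2x<\mu_0+4\pi^2P$.

Let $1\le j\le h$. Since $4j-1\equiv3\pmod 4$, some prime $p\equiv3\pmod4$ divides $4j-1$ to an exact odd power $\alpha\le\alpha_p$. As $4(x+j)\equiv4j-1\pmod P$, it divides $x+j$ to the same exact power. Hence $x+j$ is not a sum of two squares, and $(4\pi^2x,4\pi^2(x+h))$ contains no eigenvalue.
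\end{proof}

\begin{theorem}\label{uniform}
Let $(\y_0,\theta_0)\in\M^1$, let $M\ge0$, and put $R=\beta+M$. Then
\begin{equation}\label{almost}
\|\nabla\y(t)\|^2\le\|\nabla\y(s)\|^2+K\qquad\text{for all }0\le s\le t<\infty
\end{equation}
in each of the following cases, where $C$ is an absolute constant:
\begin{enumerate}
\item[(i)] $\|\ctl(t)\|\le M$ for a.e.\ $t$, and $K=\exp\big(C(1+R/\nu)\big)$;
\item[(ii)] $\int_t^{t+1}\|\ctl(r)\|^2\,dr\le M^2$ for all $t$, and $K=\exp\big(C(1+(R+R^2)/\nu)\big)$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Apply Lemma~\ref{gaps} with $\mu_0=\Lambda(s)$ and $g=1+2R/\nu$. The center $\mu$ of the resulting interval satisfies $\nu\omega(\mu)>R$, so Proposition~\ref{barrier}(i) applies.

(ii) Apply the lemma with $\mu_0=\Lambda(s)$ and $g=1+(4R+2R^2)/\nu$, and let $\mu$ again be the center. Suppose that $\Lambda$ reaches $\mu+g/4$ after time $s$. Then there is a time interval, of length $\tau$ say, on which $\Lambda$ passes from $\mu-g/4$ to $\mu+g/4$ and stays between these values. On it $W\ge g/4$, and \eqref{ens} yields
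\[
\frac g2\le-\frac{\nu g^2}{16}\tau+(1+\tau)\frac{R^2}\nu\le\frac{R^2}\nu .
\]
This contradicts the choice of $g$.
\end{proof}

After unit time, a single nonzero Fourier coefficient of $\y_0$ can replace $\|\nabla\y_0\|$ in the bound.

\begin{corollary}
In case (i) of Theorem~\ref{uniform}, suppose that $(\y_0,\w_1)\ne0$. Then
\[
\sup_{t\ge1}\|\nabla\y(t)\|^2\le\sigma_1+\frac{2R+10}{\nu|(\y_0,\w_1)|}+K .
\]
\end{corollary}
\begin{proof}
Let $a=|(\y,\w_1)|$. By \eqref{sys} and \eqref{B2}, we have $da/dt\ge\nu(\Lambda-\sigma_1)a-2R-9$ while $a>0$. If $\nu(\Lambda-\sigma_1)a(0)\ge2R+10$ held throughout $[0,1]$, we would get $a(1)>1$. So this inequality fails at some $s\le1$, and \eqref{almost} concludes the proof.
\end{proof}

\begin{remark}\label{examples}
Let $\ctl=0$. Each pair $(\w_n,\vartheta_n)$ is an equilibrium, so no enstrophy ball absorbs all solutions. Moreover, \eqref{almost} can fail with $K=0$. For an integer $j\ge2$, the pair
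\[
\theta=\sqrt2\cos(2\pi jx_1),\qquad \y=\cos\varphi\,\w_1+\sin\varphi\,\theta e_2
\]
solves \eqref{sys} provided that $d\varphi/dt=\cos\varphi\,(\beta-4\pi^2\nu(j^2-1)\sin\varphi)$. If $\varphi(0)=0$ and $4\pi^2(j^2-1)\le\beta/\nu$, the enstrophy rises from $4\pi^2$ toward $4\pi^2j^2$. For large $\beta/\nu$, the best constant $K$ for uncontrolled solutions is therefore at least linear and at most exponential in $\beta/\nu$.
\end{remark}

We now record the consequences for the temperature. Let $\theta_\flat$ be the orthogonal projection of $\theta$ onto the first eigenspace of $\mathcal A$.

\begin{proposition}\label{temp}
Under either hypothesis of Theorem~\ref{uniform}, $Q(t)\le Q(0)e^{C(1+t)}$ with $C$ independent of $t$. If, in addition, $\kappa>\sqrt2/\pi$ and $\|\theta_\flat(0)\|^2>1/2$, then $\sup_{t\ge0}Q(t)<\infty$.
\end{proposition}
\begin{proof}
By \eqref{ens} and \eqref{almost}, the integrals of $\|A\y\|^2$ over unit time intervals are uniformly bounded. The same then holds for $\|\y\|^2_{L^\infty}$, and \eqref{Q} gives the first claim.

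Put $m=\|\theta_\flat\|^2$. We have $Q-\sigma_1\ge4\pi^2(1-m)$ and $\|\nabla\theta_\flat\|^2_{L^\infty}\le8\pi^2m$. Hence, for any control,
\begin{equation}\label{cone}
\frac12\frac{dm}{dt}=\kappa(Q-\sigma_1)m+(\y\cdot\nabla\theta_\flat,\theta-\theta_\flat)\ge\kappa(Q-\sigma_1)m-\sqrt2\,\pi .
\end{equation}
At $m=1/2$ the right-hand side is at least $\pi^2\kappa-\sqrt2\pi>0$. Thus $m>1/2$ for all time. Integrating \eqref{cone}, we see that $\int_t^{t+1}Q$ is uniformly bounded. The uniform Gr\"onwall lemma, applied to \eqref{Q}, proves the second claim.
\end{proof}

\section{The cost of producing enstrophy}\label{s4}
Fix $\nu,\kappa,\beta$ and $(\y_0,\theta_0)\in\M^1$. The constants in this section may depend on them and on $p$.

\begin{definition}
The class $\mathcal A_N$ consists of the pairs $(T,\ctl)$, with $T>0$ and $\ctl\in L^2(0,T;\HH)$, for which the solution satisfies $\Lambda(T)\ge\sigma_{N+1}$. For $2\le p<\infty$ we set
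\[
\mathcal C_p(N):=\inf_{\mathcal A_N}\int_0^T\|\ctl(t)\|^p\,dt,\qquad
\mathcal C_\infty(N):=\inf_{\mathcal A_N}\|\ctl\|_{L^\infty(0,T;\HH)} .
\]
\end{definition}

\begin{theorem}\label{cost}
As $N\to\infty$,
\begin{equation}\label{Cinf}
\Big|\mathcal C_\infty(N)-\frac\nu2\max_{n\le N}g_n\Big|\le\beta+o(1).
\end{equation}
For $2\le p<\infty$,
\begin{equation}\label{Cp}
\mathcal C_p(N)=\Big(c_p+O\big((\log\sigma_N)^{-1/2}\big)\Big)\nu^{p-1}\sum_{n\le N}g_n^{p-1},
\qquad c_p:=\frac{p^p}{(2p-2)^{p-1}}\int_0^{\pi/2}\sin^{p-1}\varphi\,d\varphi .
\end{equation}
\end{theorem}
\begin{proof}
Put $k_p=p^p/(p-1)^{p-1}$. For $u,\alpha\ge0$ we have
\begin{equation}\label{young}
k_p\alpha^{p-1}(u-\alpha)\le u^p,\qquad\text{with equality when }u=\frac{p\alpha}{p-1}.
\end{equation}

\textbf{Lower bounds.} The gaps are unbounded. So, for large $N$, the widest of the first $N$ gaps lies above $\Lambda(0)$. Proposition~\ref{barrier}(i), applied at its midpoint, gives $\mathcal C_\infty(N)\ge\frac\nu2\max_{n\le N}g_n-\beta$.

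For $p<\infty$, let $\phi(r)=k_p(\nu r-\beta)_+^{p-1}/(2r)$, with $\phi(0)=0$. This function is continuous, and it is nondecreasing because $p\ge2$. Put $\Phi(\mu)=\int_{\sigma_1}^\mu\phi(\omega(r))\,dr$. At almost every time at which $\frac d{dt}\Phi(\Lambda)>0$, we have $\nu W>\beta$, and \eqref{temple}, \eqref{ens} and \eqref{young} give
\[
\frac d{dt}\Phi(\Lambda)\le\phi(W)\frac{d\Lambda}{dt}\le k_p(\nu W-\beta)^{p-1}\big(\|\ctl\|-(\nu W-\beta)\big)\le\|\ctl\|^p .
\]
We integrate in time. In the $n$th gap we substitute $r=\sigma_n+g_n\sin^2\varphi$, for which $dr=2\omega\,d\varphi$. This yields
\begin{equation}\label{low}
\mathcal C_p(N)\ge k_p\sum_{n\le N}\int_0^{\pi/2}\Big(\frac{\nu g_n}2\sin2\varphi-\beta\Big)_+^{p-1}d\varphi-\Phi(\Lambda(0)).
\end{equation}

\textbf{Upper bounds.} Any path $\y(t)$ in $\M_1$ that is Lipschitz with values in $D(A)$ can be followed exactly. To see this, solve $\partial_t\Theta+\y\cdot\nabla\Theta=\kappa\Delta\Theta$ from the given temperature. While $\Theta\ne0$, the function $\theta=\Theta/\|\Theta\|$ solves the second equation of \eqref{sys}, and $\frac d{dt}\log\|\Theta\|=-\kappa Q$. By \eqref{Q}, $\Theta$ never vanishes. The bounded control
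\begin{equation}\label{track}
\ctl=\frac{d\y}{dt}+\nu(A-\Lambda)\y+B(\y)-\beta\Pj(\theta e_2)
\end{equation}
then produces $(\y,\theta)$, since its first three terms are orthogonal to $\y$.

We first apply no control until a time at which $\y\in D(A)$; almost every time has this property. We then move to $\w_1$ along a great circle. This stage has a finite cost and amplitude, both independent of $N$.

Next we follow the arcs \eqref{arc} for $n=1,\dots,N$. On the $n$th arc, $\|\psi\|_{L^\infty}\le2/\sqrt{\sigma_n}$ and $W\le g_n/2$. By \eqref{B1} and \eqref{bc},
\[
\|B(\y_\varphi)\|\le\varepsilon_n:=g_n/\sqrt{\sigma_n}\longrightarrow0 .
\]
If $\varphi$ increases with time, \eqref{arc2} and \eqref{track} give
\[
\|\ctl\|\le\frac{d\varphi}{dt}+\alpha_n(\varphi),\qquad \alpha_n(\varphi):=\frac{\nu g_n}2\sin2\varphi+\beta+\varepsilon_n .
\]
Moving slowly, we obtain $\mathcal C_\infty(N)\le\max\{C,\ \beta+\max_{n\le N}(\nu g_n/2+\varepsilon_n)\}$. The gaps are unbounded and $\varepsilon_n\to0$, so \eqref{Cinf} follows. For $p<\infty$ we choose $d\varphi/dt=\alpha_n(\varphi)/(p-1)$. The equality case of \eqref{young} then gives
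\begin{equation}\label{up}
\mathcal C_p(N)\le C+k_p\sum_{n\le N}\int_0^{\pi/2}\alpha_n(\varphi)^{p-1}\,d\varphi .
\end{equation}

\textbf{Comparison.} Write $S_q=\sum_{n\le N}g_n^q$. Since $g_n\ge4\pi^2$, the bounds \eqref{low} and \eqref{up} show that $\mathcal C_p(N)=c_p\nu^{p-1}S_{p-1}+O(S_{p-2})$. Chebyshev's sum inequality gives $S_1S_{p-2}\le NS_{p-1}$. Finally, $S_1=\sigma_{N+1}-\sigma_1$, so $N/S_1=O((\log\sigma_N)^{-1/2})$ by \eqref{landau}.
\end{proof}

\begin{corollary}\label{arith}
\begin{enumerate}
\item[(i)] We have $\mathcal C_2(N)\sim2\nu\sigma_N$. For $2\le p<8/3$, we have $\mathcal C_p(N)\asymp\sigma_N(\log\sigma_N)^{(p-2)/2}$.
\item[(ii)] Let $L(M)$ be the supremum of $\Lambda(t)$ over all times and all controls with $\|\ctl(t)\|\le M$ a.e. Then $cM^4\le L(M)\le e^{CM}$ for large $M$, with $c>0$. Moreover, $L(M)/M^r\to\infty$ for every $r$ if and only if $g_n=O(\sigma_n^\varepsilon)$ for every $\varepsilon>0$.
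\end{enumerate}
\end{corollary}
\begin{proof}
(i) Use \eqref{Cp}, in which $c_2=2$. The upper bound for $S_{p-1}$ is \eqref{hooley}. The lower bound follows from H\"older's inequality $S_{p-1}\ge S_1^{p-1}N^{2-p}$ and \eqref{landau}.

(ii) The upper bound is Theorem~\ref{uniform}. Suppose that $g_n=O(\sigma_n^\varepsilon)$. For large $M$, let $N$ be maximal with $\mathcal C_\infty(N)<M$. Then $L(M)\ge\sigma_{N+1}$, and $M\le\mathcal C_\infty(N+1)\le C\sigma_{N+1}^\varepsilon$ by \eqref{Cinf}. Hence $L(M)\ge cM^{1/\varepsilon}$. By \eqref{bc}, we may always take $\varepsilon=1/4$. Conversely, suppose that $g_n\ge\sigma_n^\varepsilon$ for infinitely many $n$. For large such $n$ and $M=\nu g_n/4$, Proposition~\ref{barrier}(i) gives $L(M)\le\sigma_{n+1}\le CM^{1/\varepsilon}$.
\end{proof}

\section{Global feedback stabilization}\label{s5}
A \emph{feedback} is a map $\fb:\M^1\to\HH$ that is Lipschitz on bounded sets, for the norm of $\VV\times V$. The \emph{closed-loop system} is \eqref{sys} with $\ctl=\fb(\y,\theta)$.

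\begin{lemma}\label{closed}
For every datum in $\M^1$, the closed-loop system has a unique maximal strong solution. It depends continuously on the datum in $\VV\times V$, uniformly on compact time intervals. If $\|\fb\|\le C(1+\sqrt\Lambda)$, then all solutions are global.
\end{lemma}
\begin{proof}
We use a contraction argument, as in \cite[Section 3]{BDM}. Extend $\fb$ to the set $\{\|\y\|,\|\theta\|\ge1/2\}$ by normalizing its arguments. Apart from the linear diffusion and the transport terms, the right-hand side of \eqref{sys} is then Lipschitz on bounded subsets of this set, from $\VV\times V$ to $\HH\times H$. With $X_T=C([0,T];H^1)\cap L^2(0,T;H^2)$, Agmon's inequality gives
\[
\|\y\cdot\nabla f\|_{L^2(0,T;L^2)}\le CT^{1/4}\|\y\|_{X_T}\|f\|_{X_T}.
\]
By maximal regularity for the heat equation, the Duhamel map is a contraction on a small ball of $X_T$ about the linear evolution. The time $T$ depends only on the $\VV\times V$ norm of the datum, and the fixed point depends continuously on the datum. The functions $\|\y\|^2-1$ and $\|\theta\|^2-1$ solve linear homogeneous differential equations, so they remain zero. Under the growth condition, \eqref{ens} bounds $\Lambda$ and $\int\|A\y\|^2dt$ on finite intervals. Then \eqref{Q} bounds $Q$, and the solution is global.
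\end{proof}

\begin{definition}
A feedback \emph{stabilizes the velocity at} $\y_*\in\M_1$ if the following conditions hold.
\begin{enumerate}
\item[(a)] Every closed-loop solution is global and satisfies $\|\y(t)-\y_*\|\to0$ as $t\to\infty$.
\item[(b)] For each $\varepsilon>0$ there is $\delta>0$ such that $\|\y_0-\y_*\|<\delta$ implies $\|\y(t)-\y_*\|<\varepsilon$ for all $t\ge0$ and all $\theta_0$.
\end{enumerate}
A \emph{gauge} is a nondecreasing $C^1$ function $\gamma:[0,\infty)\to(0,\infty)$ such that $\gamma(\mu)\to\infty$, $\gamma'(\mu)\to0$ and $\gamma(\mu)=O(\sqrt\mu)$ as $\mu\to\infty$.
\end{definition}

We measure the size of a feedback at the enstrophy level $\mu$ by
\[
|\fb|(\mu):=\sup\{\|\fb(\y,\theta)\|:(\y,\theta)\in\M^1,\ \|\nabla\y\|^2=\mu\}.
\]

\begin{theorem}\label{main}
Let $\gamma$ be a gauge, and put $\ell:=\limsup_{n\to\infty}g_n/\gamma(\sigma_n)\in[0,\infty]$.
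\begin{enumerate}
\item[(i)] If a feedback $\fb$ stabilizes the velocity at some point, then
\begin{equation}\label{nec}
|\fb|(m_n)\ge\frac{\nu g_n}2-\beta\qquad\text{for every }n .
\end{equation}
In particular, $\fb$ is unbounded and $\limsup_{\mu\to\infty}|\fb|(\mu)/\gamma(\mu)\ge\nu\ell/2$.
\item[(ii)] Suppose that $\nu\ell/2<c<\infty$, and let $\y_*\in\M_1$ be a trigonometric polynomial. Then some feedback stabilizes the velocity at $\y_*$ and satisfies $|\fb|(\mu)\le c\gamma(\mu)+C$ for all $\mu$, with a constant $C$.
\end{enumerate}
\end{theorem}

\begin{remark}
Taking $\gamma(\mu)=\log(2+\mu)$ and using \eqref{richards}, we see that every stabilizing feedback has $\limsup|\fb|(\mu)/\log\mu\ge\pi^2\nu/2$. Taking $\gamma(\mu)=(1+\mu)^{1/4}$ and using \eqref{bc}, we obtain a stabilizing feedback with $\|\fb(\y,\theta)\|\le C\|\nabla\y\|^{1/2}$.
\end{remark}

\subsection{The feedback law}
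Assume the hypotheses of Theorem~\ref{main}(ii). Fix $\ell'>\ell$ and $0<\varepsilon<1/10$ with $\nu(\frac12+5\varepsilon)\ell'\le c$. Then fix $L\ge2$ such that
\begin{equation}\label{L}
e^{2-L}<\frac\varepsilon{2(L+3)} .
\end{equation}
Let $\chi:\mathbb R\to[0,1]$ be Lipschitz, equal to $1$ on $[L-1,L+3]$, and supported in $[L-2,L+4]$. Put
\[
D(\mu):=D_0+\ell'\gamma(\mu),
\]
where the large constant $D_0$ will be chosen last. For each $\eta>0$ we have $|\gamma(\mu')-\gamma(\mu)|\le\eta|\mu'-\mu|+C_\eta$. Consequently, for each fixed $S$,
\begin{equation}\label{slow}
\sup\Big\{\Big|\frac{D(\mu')}{D(\mu)}-1\Big|:\ \mu,\mu'\ge0,\ |\mu'-\mu|\le SD(\mu)\Big\}\longrightarrow0\qquad\text{as }D_0\to\infty .
\end{equation}

We always take $D_0$ so large that $D(\sigma_n)\ge g_n$ for all $n$. Set $\mu_1=\sigma_1$, and let $\mu_{j+1}$ be the largest eigenvalue not exceeding $\mu_j+D(\mu_j)$. Then
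\begin{equation}\label{chain}
\mu_j<\mu_{j+1}\le\mu_j+D(\mu_j)<\mu_{j+2}.
\end{equation}
Let $\bm v_1=\y_*$. For $j\ge2$, let $\bm v_j$ be the field $\w_n$ with eigenvalue $\mu_j$. We also take $D_0$ so large that $\mu_2$ exceeds every eigenvalue present in $\y_*$. The $\bm v_j$ are then orthonormal.

Write $a_j=(\y,\bm v_j)$, $a_0=0$ and $a^\pm=\max\{\pm a,0\}$. Define
\begin{equation}\label{u}
\bm u:=\sum_{j\ge1}u_j\bm v_j,\qquad
u_j:=\Big(\frac12+\varepsilon\Big)\max\{a_{j+1}^+,a_{j-1}^-\}+\varepsilon\,\chi\Big(\frac{\mu_j-\Lambda}{D(\Lambda)}\Big).
\end{equation}
The second term makes one coefficient above the current enstrophy level positive. The first passes positivity from each coefficient to the one below it. The feedback is $\fb:=\bm F-\beta\Pj(\theta e_2)$, where
\begin{equation}\label{F}
\bm F:=\nu A\y_*+B(\y_*)+\nu D(\Lambda)\big(1-(a_1^+)^2\big)\bm u+3\nu D_0\,a_1^+\y_* .
\end{equation}
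Thus $\bm F$ is the total force in \eqref{sys}.

The sum of the squares of the maxima in \eqref{u} is at most $\sum_j\big((a_j^+)^2+(a_j^-)^2\big)\le1$. The term with $\chi$ vanishes unless $\mu_j$ lies in a certain interval of length $6D(\Lambda)$ above $\Lambda$. By \eqref{chain} and the monotonicity of $D$, this happens for at most $12$ indices. Hence
\begin{equation}\label{size}
\|\bm u\|\le\tfrac12+5\varepsilon<1,\qquad \|\fb\|\le c\gamma(\Lambda)+C .
\end{equation}
The first part of $\bm u$ is Lipschitz on $\HH$. On a bounded subset of $\VV$, the second part is a finite sum of Lipschitz terms. So $\fb$ is a feedback, and its closed-loop solutions are global by Lemma~\ref{closed}.

\begin{lemma}\label{final}
There is a constant $C_*$, independent of $D_0$, such that for all large $D_0$ the closed-loop solutions satisfy
\[
\frac{da_1}{dt}\ge(\nu D_0a_1-C_*)(1-a_1^2)\qquad\text{whenever }a_1\ge0 .
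\]
\end{lemma}
\begin{proof}
Put $a=a_1$ and $\bm z=\y-\y_*$. Then $\|\bm z\|^2=2(1-a)$ and $\pi_{\y}\y_*=\y_*-a\y=(1-a)\y_*-a\bm z$. By \eqref{sys} and \eqref{F},
\[
\frac{da}{dt}=\Big(-\nu A\bm z-B(\y)+B(\y_*)+\nu D(\Lambda)(1-a^2)\bm u+3\nu D_0a\y_*,\ \pi_{\y}\y_*\Big).
\]
We evaluate the terms one at a time:
\begin{align*}
-(A\bm z,\pi_{\y}\y_*)&=a\|\nabla\bm z\|^2-(1-a)(\bm z,A\y_*),\\
-(B(\y)-B(\y_*),\pi_{\y}\y_*)&=b(\bm z,\y_*,\bm z)+(1-a)\,b(\y_*,\y_*,\bm z),\\
(\bm u,\pi_{\y}\y_*)&=u_1-a(\bm u,\y)\ge-a,\\
(\y_*,\pi_{\y}\y_*)&=1-a^2 .
\end{align*}
Since $\y_*$ is smooth and $1-a\le1-a^2$, it follows that
\[
\frac{da}{dt}\ge\nu a\|\nabla\bm z\|^2+(1-a^2)\big(\nu a(3D_0-D(\Lambda))-C_*\big).
\]
We have $\Lambda\le2\|\nabla\bm z\|^2+2\|\nabla\y_*\|^2$ and $\gamma(\mu)=O(\sqrt\mu)$. Hence $D(\Lambda)\le2D_0+\|\nabla\bm z\|^2$ for all $\y$ once $D_0$ is large. This proves the lemma.
\end{proof}

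The next lemma is the main step. It says that, within a short time, either the enstrophy drops or the target coefficient becomes positive.

\begin{lemma}\label{descent}
There is an integer $k$ with the following property. Let $D_0\ge k$, take any closed-loop solution and any $t_0\ge0$, and put $d=D(\Lambda(t_0))$. Then, at some time $t\in[t_0,t_0+k/(\nu d)]$,
\[
a_1(t)\ge1/k\qquad\text{or}\qquad\Lambda(t)\le\Lambda(t_0)-d .
\]
\end{lemma}
\begin{proof}
Suppose not. Then for every large $k$ there are $D_0\ge k$, a solution and a time $t_0$ for which both inequalities fail throughout the interval. We suppress the index $k$; all limits are taken as $k\to\infty$, so that $d\to\infty$. Put $\Lambda_0=\Lambda(t_0)$, and let a prime denote the derivative in $s=\nu d(t-t_0)\in[0,k]$. Define
\[
x=\frac{\Lambda-\Lambda_0}d,\qquad \widetilde W=\frac Wd,\qquad \bm f=\frac{\bm F}{\nu d},\qquad \xi_j=\frac{\mu_j-\Lambda_0}d .
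\]
By assumption, $x>-1$ and $a_1<1/k$ on $[0,k]$.

\textbf{Step 1: bounds.} Fix $S>0$. As long as $x\le S$, \eqref{slow} and \eqref{F} show that $\|\bm f-\bm u\|\to0$ uniformly. Thus $\|\bm f\|\le1$ for large $k$, and \eqref{ens} gives
\[
x'\le2\widetilde W(1-\widetilde W)\le\min\{\tfrac12,\,1-\widetilde W^2\}.
\]
By continuity, these statements hold on all of $[0,S]$, and there
\begin{equation}\label{apriori}
-1<x(s)\le s/2,\qquad\int_0^S\widetilde W^2\,ds\le S+1 .
\end{equation}

\textbf{Step 2: finitely many coefficients.} Let $J$ be the first index with $\xi_J\ge L$. Let $I$ be the last index with $\xi_I\le-3$, or $I=1$ if there is none. Then $I<J$, and $\xi_I\ge-4$ by \eqref{chain}. For $I\le j<J$, \eqref{slow} and \eqref{chain} give
\[
0<\xi_{j+1}-\xi_j\le1+o(1),\qquad \xi_{j+2}-\xi_j\ge1-o(1).
\]
Hence $J-I$ is bounded and $\xi_J\le L+1+o(1)$. For $I\le j\le J$, the velocity equation gives
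\begin{equation}\label{modes}
a_j'=(q-\xi_j)a_j+u_j+r_j,\qquad q:=x-(\bm f,\y),
\end{equation}
where
\[
r_j=(\bm f-\bm u,\bm v_j)-\frac{(\y,(A-\mu_j)\bm v_j)}d-\frac{(B(\y),\bm v_j)}{\nu d}.
\]

We claim that $r_j\to0$ in $L^1(0,S)$. The first term was treated in Step 1. For $j=1$, the other two terms are $O(1/d)$. For $j\ge2$, the second term vanishes, and we apply \eqref{B2} to the third. If $\Lambda_0\le d^{3/2}$, then $\mu_j=O(d^{3/2})$, so the third term is $O(d^{-1/4})$. If $\Lambda_0>d^{3/2}$, then $\Lambda\ge d^{3/2}/2$, and its absolute value is at most
\[
\frac{\sqrt2}\nu\Big(\frac{\widetilde W}{\sqrt\Lambda}+\frac{d\,\widetilde W^2}\Lambda\Big)\le Cd^{-1/2}(1+\widetilde W^2).
\]
This tends to zero in $L^1(0,S)$ by \eqref{apriori}, which proves the claim.

\textbf{Step 3: the limit system.} Pass to a subsequence along which $m:=J-I$ is constant, and either $I=1$ always or $I>1$ always. By \eqref{modes}, the functions $a_j-\int_0^sr_j$ are uniformly Lipschitz on bounded intervals. After a further extraction, the following limits exist for $0\le i\le m$: $a_{I+i}\to b_i$ locally uniformly on $[0,\infty)$, $\xi_{I+i}\to\eta_i$, and $q\rightharpoonup\bar q$ and $u_{I+i}\rightharpoonup h_i$ weakly-$*$ in $L^\infty_{\rm loc}$. They satisfy
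\begin{equation}\label{limit}
b_i'=(\bar q-\eta_i)b_i+h_i,\qquad |b_i|\le1,\qquad h_i\ge0,\qquad -2\le\bar q\le1+s/2 .
\end{equation}
For $i<m$, Step 2 and \eqref{u} give
\begin{equation}\label{push}
0\le\eta_{i+1}-\eta_i\le1,\qquad h_i\ge(\tfrac12+\varepsilon)b_{i+1},\qquad h_{i+1}\ge-(\tfrac12+\varepsilon)b_i .
\end{equation}
Moreover, $L\le\eta_m\le L+1$. For $s\le1$, the argument of $\chi$ in $u_J$ equals $\xi_J-x+o(1)$, which lies in $[L-1,L+3]$ for large $k$. Therefore $h_m\ge\varepsilon$ a.e.\ on $[0,1]$.

\textbf{Step 4: positivity travels downward.} On $[0,1]$ we have $L-2\le\eta_m-\bar q\le L+3$. By Duhamel's formula and \eqref{L},
\[
b_m(1)\ge-e^{2-L}+\varepsilon\,\frac{1-e^{-L-3}}{L+3}>0 .
\]
By \eqref{limit}, each $b_i$ remains positive once it is positive.

Suppose that $b_{i+1}>0$ and $b_i\le0$ on some half-line. There the ratio $z=-b_i/b_{i+1}$ is nonnegative, and \eqref{limit} and \eqref{push} give
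\begin{equation}\label{riccati}
z'=(\eta_{i+1}-\eta_i)z-\frac{h_i}{b_{i+1}}-z\,\frac{h_{i+1}}{b_{i+1}}\le z-\Big(\frac12+\varepsilon\Big)(1+z^2)\le-\varepsilon .
\end{equation}
This is impossible on a half-line. By downward induction, $b_0$ is eventually positive.

If $I=1$, this contradicts $a_1<1/k$, which gives $b_0\le0$. If $I>1$, then $\eta_0\le-3$, so eventually $b_0'\ge b_0>0$. This contradicts $|b_0|\le1$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}
\begin{proof}[Proof of Theorem \ref{main}]
(i) Let $\fb$ stabilize the velocity at $\y_*$, and suppose that \eqref{nec} fails for some $n$. Let $\Pi$ be the orthogonal projection onto the eigenspaces of $A$ with eigenvalue at most $\sigma_n$. Let $\mathbb S$ be the unit sphere of its finite-dimensional range. Fix $\theta_0$, and consider the closed-loop solutions with $\y_0\in\mathbb S$.

Along such a solution, $\Lambda$ and $\fb$ are continuous in time. By \eqref{temple} and \eqref{ens}, $\Lambda$ is strictly decreasing near any time at which it equals $m_n$. Since $\Lambda(0)\le\sigma_n$, we have $\Lambda(t)<m_n$ for all $t$. As $\Lambda\ge\sigma_{n+1}(1-\|\Pi\y\|^2)$, it follows that
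\[
\|\Pi\y(t)\|^2\ge\frac{g_n}{2\sigma_{n+1}}\qquad\text{for all }t\ge0 .
\]
By Lemma~\ref{closed}, the maps
\[
\Psi_t:\mathbb S\to\mathbb S,\qquad\Psi_t(\y_0)=\Pi\y(t)/\|\Pi\y(t)\|,
\]
therefore form a homotopy starting at the identity.

The convergence $\y(t)\to\y_*$ is uniform on $\mathbb S$. Indeed, each solution enters the $\delta$-neighborhood in condition (b) at some time. Nearby solutions lie in it at the same time, and $\mathbb S$ is compact. It follows that $\Pi\y_*\ne0$ and that $\Psi_t$ converges uniformly to a constant map. For large $t$ it is not surjective, although it has degree one. This contradiction proves \eqref{nec}.

The gaps are unbounded, so $\fb$ is unbounded. Since $\gamma(m_n)=\gamma(\sigma_n)+o(g_n)$, we have $\limsup g_n/\gamma(m_n)=\ell$. Dividing \eqref{nec} by $\gamma(m_n)$ gives the last assertion of (i).

(ii) Let $k$ be given by Lemma~\ref{descent}. Choose $D_0\ge k$ so large that Lemma~\ref{final} applies and $\nu D_0/k\ge C_*+1$. The required bound on $\fb$ is \eqref{size}. By Lemma~\ref{final},
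\[
\frac{da_1}{dt}\ge1-a_1^2\qquad\text{whenever }a_1\ge1/k .
\]
Once $a_1\ge1/k$, the quantity $\|\y-\y_*\|^2=2(1-a_1)$ therefore decreases to zero exponentially. This proves (b). It also proves (a) for every solution on which $a_1$ reaches $1/k$.

Suppose that $a_1<1/k$ for all time along some solution. Repeated use of Lemma~\ref{descent} gives times $t_0<t_1<\cdots$ with $\Lambda(t_{i+1})\le\Lambda(t_i)-D_0$. This is impossible because $\Lambda\ge0$, and the proof is complete.
\end{proof}

\begin{remark}
In general the temperature cannot be included in Theorem~\ref{main}(ii). If $\kappa>\sqrt2/\pi$, no feedback of any size makes a pair $(\y_*,\theta_*)$ globally asymptotically stable in $\HH\times H$. To see this, fix $\y_0$ and let $\theta_0$ range over the unit sphere of the first eigenspace of $\mathcal A$. By \eqref{cone}, $\|\theta_\flat(t)\|^2>1/2$ for all time. The degree argument above then applies to the maps $\theta_0\mapsto\theta_\flat(t)/\|\theta_\flat(t)\|$.
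\end{remark}

\end{document}
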